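# Dynamic network congestion games on a fixed network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a dynamic network congestion game, $n$ players cross a graph in synchronous steps. Each pays a non-decreasing, piecewise-affine function of the number of players on the same edge at the same step. Bertrand, Markey, Sadhukhan and Sankur proved that the existence of a pure subgame-perfect equilibrium (SPE) is decidable in 2EXPSPACE when $n$ is written in binary.

We show that the number of players alone carries the whole complexity of this problem: there is one fixed network on which it is EXPSPACE-complete, with $n$ as the only input. The same construction shows that it is undecidable whether a given network has an SPE for every $n$. Both results use networks with zero-cost cycles. On acyclic networks, the set of $n$ that admit an SPE is ultimately periodic and can be computed.

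## 1 Introduction

Congestion games describe selfish players who compete for resources that become more expensive as more players use them. In network congestion games the resources are the edges of a graph, and each player needs a route from a source to a target. This paper deals with finitely many players and pure strategies.

**Network congestion games.** In Rosenthal's model [11], each player commits to a whole route, and a potential function guarantees that a Nash equilibrium exists. Hoefer et al. [9] added time, so that players interfere only if they use an edge at the same moment.

**Dynamic network congestion games.** Bertrand, Markey, Sadhukhan and Sankur [3] let the players choose one edge per step, after observing all earlier moves. In these *dynamic NCGs* players can threaten each other, and subgame-perfect equilibria (SPEs) are the equilibria whose threats are credible. It is shown in [3] that the existence of an SPE, possibly with bounded social cost, is in 2EXPSPACE. No lower bound is given there.

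**The number of players as a parameter.** A network is typically built once and then used by populations of many sizes. Accordingly, [3] regards the binary-encoded number $n$ of players as the main input, and sets the long-term goal of verifying a network for all $n$ at once. This raises two questions. Does the problem become easier when the network is fixed? Can it be solved for all $n$ together?

**Our contributions.** We work in the model of [3] and answer both questions negatively. The main result is Theorem 7. For every set $L$ of integers accepted in unary by a linear bounded automaton, it gives a network and an integer $k$ such that, for all $n\ge 2k^2$,

$$\text{the game with $n$ players has an SPE}\iff \lfloor n/k\rfloor\in L .$$

This has two consequences.

- There is a fixed network, with fixed cost functions, on which the existence of an SPE is EXPSPACE-complete (Corollary 8). The matching upper bound holds for all networks and is a short adaptation of known methods (Proposition 2).
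- Whether a given network has an SPE for all $n$, for all but finitely many $n$, or for infinitely many $n$ is undecidable. These problems are complete for $\Pi^0_1$, $\Sigma^0_2$ and $\Pi^0_2$, respectively (Corollary 9).

Our networks contain cycles of cost zero, which the model allows. Cycles cannot be avoided altogether: on acyclic networks the answer is an ultimately periodic function of $n$, and the three problems above are decidable (Theorem 10).

Two difficulties are specific to a fixed network. First, the numbers of players at its vertices hold only $O(\log n)$ bits, while we need a tape of length $\Theta(n)$. We distinguish the players by the costs they still have to pay. Second, no constant of the network may depend on $n$. Large penalties for leaving early must therefore come from congestion, and the players who create this congestion must be willing to suffer it.

**Comparison with related work.** The closest work is [3]. Goeminne, Markey and Sankur [8] extend its results on Nash equilibria and social optima to timed networks. The authors of [3] study a varying number of players in [4], for static games on series-parallel networks, and show that the Nash equilibria are definable in Presburger arithmetic. Theorem 10 applies that approach to SPEs, and Theorem 7 shows that it cannot extend to all dynamic NCGs. SPEs have also been studied in dynamic resource allocation games [2] and sequential routing games [10], where the hardness results take the whole game as input.

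Our description of SPEs by plays and punishments is standard. It goes back to Abreu [1], and appears for graph games in [5, 6] and for dynamic NCGs in [3]. The fixed-point iteration of Proposition 2 follows [5] and [3].

## 2 Preliminaries

### 2.1 Dynamic network congestion games

An *arena* $\mathcal A=(V,E,\mathsf{src},\mathsf{tgt})$ is a finite directed graph without parallel edges. Each edge $e$ has a non-decreasing cost function $f_e:\mathbb N\to\mathbb N$, piecewise affine with finitely many pieces and written in binary. The vertex $\mathsf{tgt}$ is reachable from every vertex, and its only outgoing edge is a loop of cost $0$. We call an edge *free* if its cost function is identically $0$.

The game $\langle\mathcal A,n\rangle$ has $n$ players, with $n$ in binary. A *configuration* assigns a vertex to each player, and its *image* is the vector counting the players at each vertex. In a *step*, all players simultaneously take an outgoing edge. The *load* of an edge is the number $x$ of players taking it, and each of them pays $f_e(x)$. We write $\mathrm{cost}_i(c,c')$ for the payment of Player $i$ in a step from $c$ to $c'$.

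The cost of a player is the sum of their payments, or $+\infty$ if they never reach $\mathsf{tgt}$. The *social cost* is the sum over all players. The game starts with all players at $\mathsf{src}$, but we also consider games that start in other configurations.

A *play* is a finite sequence of steps that ends with all players at $\mathsf{tgt}$. For a play $\rho$, let $\rho(t)$ be the configuration at time $t\geq 0$. The *remaining cost* $\mathrm{rem}_i(\rho,t)$ is what Player $i$ pays from time $t$ on.

### 2.2 Equilibria

A *strategy* chooses an edge after each finite history. A strategy profile is a *Nash equilibrium* (NE) if no player can lower their cost by changing strategy alone. It is an *SPE* if its residual after every history is an NE. Residuals of SPEs are SPEs.

We use one observation throughout. If $\rho$ is the outcome of an NE, then $\mathrm{rem}_i(\rho,t)$ is at most any remaining cost that Player $i$ can obtain by deviating from time $t$ on. In particular, all costs in an NE are at most $K=|V|\max_e f_e(n)$, and its outcome can be viewed as a play.

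## 3 Subgame-perfect equilibria

**Characterization of outcomes.** A *deviation* from a play $\rho$ consists of a time $t$ and a player $i$ who alone takes a different edge at that time. It leads to a configuration $c'$. A play $\rho'$ from $c'$ *answers* the deviation if

$$\mathrm{rem}_i(\rho,t)\le \mathrm{cost}_i(\rho(t),c')+\mathrm{rem}_i(\rho',0).$$

If $\mathrm{rem}_i(\rho,t)=0$, every play from $c'$ is an answer. We ignore such deviations below.

**Lemma 1.** *Every deviation from an SPE outcome is answered by an SPE outcome. Conversely, let $X$ be a set of configurations closed under steps, and let $\mathcal O$ be a set of plays starting in $X$. Assume that*

- *every configuration of $X$ starts a play of $\mathcal O$ or has an SPE;*
- *every deviation from a play of $\mathcal O$ is answered by a play of $\mathcal O$ or by an SPE outcome.*

*Then every play of $\mathcal O$ is an SPE outcome.*

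*Proof.* For the first claim, take the outcome of the residual profile after the deviation.

For the converse, the first claim lets us add to $\mathcal O$ all SPE outcomes starting in $X$. The players follow a current play of $\mathcal O$. When one player deviates, they switch to an answer. When several deviate at once, they switch to any play of $\mathcal O$ from the new configuration.

Let $W_i(h)$ be the remaining cost of Player $i$ in the current play after history $h$. Suppose that $i$ takes any edge while the others conform, extending $h$ to $h'$. Then $W_i(h)$ is at most the payment of $i$ in this step plus $W_i(h')$. Summing these inequalities shows that every strategy that brings $i$ to $\mathsf{tgt}$ after $h$ costs at least $W_i(h)$. ∎

**Algorithm.** By symmetry, the largest cost that an SPE can inflict on a player depends only on their vertex and on the image of the configuration. Storing these values once per image saves an exponential.

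**Proposition 2.** *The existence of an SPE, with or without a bound on the social cost, is decidable in space polynomial in $(n+1)^{|V|}$ and the input size. It is thus in EXPSPACE.*

*Proof.* Let $X$ be the set of reachable configurations. A *table* $\lambda$ gives a number $\lambda(a,v)\le K$ for each image $a$ of a configuration of $X$ and each vertex $v$ occupied in $a$. A play $\rho$ is *$\lambda$-consistent* if all its costs are at most $K$ and every deviation, leading to some $c'$ with image $a'$, satisfies

$$\mathrm{rem}_i(\rho,t)\le \mathrm{cost}_i(\rho(t),c')+\lambda(a',c'(i)).$$

Start with $\lambda\equiv K$ and repeat the following. If some configuration of $X$ starts no $\lambda$-consistent play, reject. Otherwise, replace each $\lambda(a,v)$ by the largest cost of a player who starts at $v$ in a $\lambda$-consistent play from image $a$. The update is monotone, so the tables decrease until the procedure rejects or stabilizes.

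If the game has an SPE, then so does every configuration of $X$. By induction and Lemma 1, all SPE outcomes are then consistent with every table, and the procedure does not reject. If it stabilizes, the consistent plays satisfy the assumptions of Lemma 1. They are therefore exactly the SPE outcomes.

To search for a consistent play, guess its $n$ costs and then its steps. Store only the current configuration and the remaining costs, and accept when all players are at $\mathsf{tgt}$ with remaining cost $0$. The social cost is the sum of the guessed costs. Membership in $X$ is tested in the same way, and a table has at most $|V|(n+1)^{|V|}$ entries. Savitch's theorem concludes the proof. ∎

## 4 Simulating machines by equilibria

We now build a graph in which an equilibrium can inflict a certain cost on a player if, and only if, a machine accepts. The proofs are in Appendix A.

### 4.1 Traps and guards

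A *trap* consists of a *waiting vertex* $p$ and an *exit vertex* $q$, with exactly four outgoing edges. The edges $p\to p$, $q\to p$ and $q\to\mathsf{tgt}$ are free. The edge $p\to q$ has a cost function $f$ with $f(0)=f(1)=0$. Taking this edge is called *crossing*.

A graph is *drained* if, from every vertex other than $\mathsf{tgt}$, some path of free edges leads to a waiting vertex.

**Lemma 3.** *Consider a trap $(p,q,f)$.*

1. *Suppose that Player $i$ is at $p$, and that at most $h$ other players are at vertices with an edge to $p$. Against any strategies of the others, $i$ can reach $\mathsf{tgt}$ at cost at most $f(1+\lfloor h/2\rfloor)$.*
2. *In a drained graph, every configuration has an SPE in which all costs are $0$.*
3. *In a drained graph, suppose that Player $i$ and at least $a\ge1$ others are at $p$. Suppose also that at least $2a$ players other than $i$ are at vertices with a free edge to $p$, including $p$ itself. Then some SPE gives $i$ the cost $f(a+1)$.*

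The intuition is that half of the players cross with $i$, while the other half wait to punish anyone who stays behind. If someone does, the first half returns from $q$ and the two halves exchange roles.

Two traps together remove the rounding. Let $U$ be a set of vertices outside the traps, and let $C\geq1$ and $-C\le d\le0$ be integers. The *guard* $(U,C,d)$ consists of two new traps $(p_e,q_e,f_e)$, for $e\in\{0,1\}$, where

$$f_e(x)=C(2x-1-e)+d\qquad(x\ge2).$$

Every vertex of $U$ has free edges to $p_0$ and $p_1$, and no other edge enters $p_e$ from outside its trap.

Given an integer $r\geq1$, the *crew size* of trap $e$ is $16r+e$, and the *value* of the guard is

$$\mathrm{val}(y)=C(16r+y)+d .$$

The graph itself does not depend on $r$.

**Lemma 4.** *Consider a guard $(U,C,d)$.*

1. *Let $\rho$ be an NE outcome in which Player $i$ is in $U$ at time $t$. Suppose that at time $t+1$ exactly $y$ other players are in $U$, and each of the two traps holds at most its crew size. Then $\mathrm{rem}_i(\rho,t)\le\mathrm{val}(y)$.*
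2. *In a drained graph, suppose that Player $i$ is at $p_e$ with at least $16r+e$ other players, and that at least $y$ players are in $U$, where $y\le16r$. Then some SPE gives $i$ a cost of at least $\mathrm{val}(y)$.*

A guard thus compares a remaining cost with a number of players.

### 4.2 The machine zone

**Machines.** A *machine* $M$ has a finite alphabet containing a blank $\square$, finitely many states including $\theta_0$ and $\theta_f$, and a finite set $\Delta$ of instructions. Its tape is a pair of words $(u,v)$, with the head between them. An instruction leads from one state to another and has one of three effects, for specified letters $a$ and $b$:

$$\text{right: }(u,av)\mapsto(ub,v),\qquad \text{left: }(ua,v)\mapsto(u,bv),\qquad \text{erase: }(ua,v)\mapsto(u,v).$$

Machines may be nondeterministic. We require that an erase instruction can be followed only by erase instructions. The machine *accepts* $r\ge1$ if some run leads from $(\theta_0,\varepsilon,\square^r)$ to $(\theta_f,\varepsilon,\varepsilon)$.

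**The graph.** The *zone* $\mathcal Z$ of $M$ consists of $\mathsf{tgt}$ and the four parts below. Edges are free unless a cost is given.

*Exit.* There is a trap $(p^*,q^*)$ whose crossing cost is $48(x-1)$ for $x\geq1$. A vertex $w$ has a loop and an edge to $p^*$.

*Tape area.* Its vertices are the following.

- The *bags* are $\mathsf L_a$ and $\mathsf R_a$ for each letter $a$, and $\Omega$. Each bag has a loop. The loop on $\Omega$ has constant cost $3$.
- Each instruction $\delta$ has a *transit vertex* $\hat\delta$. Its edges are $\mathsf R_a\to\hat\delta\to\mathsf L_b$ for a right instruction, $\mathsf L_a\to\hat\delta\to\mathsf R_b$ for a left one, and $\mathsf L_a\to\hat\delta\to\Omega$ for an erase.
- The *control vertices* are $\theta$ and $\theta'$ for each state $\theta$, and the instructions themselves. There are edges $\theta\to\theta'$, and edges $\theta'\to\delta\to\eta$ when $\delta$ leads from state $\theta$ to state $\eta$.
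- There is one more vertex $\alpha$. Every vertex of the tape area, including $\alpha$, has an edge of constant cost $1$ to $\alpha$.

We add edges $\Omega\to p^*$ and $\theta_f\to p^*$. An entry vertex $\iota$, outside the tape area, has edges to $\mathsf R_\square$ and $\theta_0$.

*Monitor area.* Its vertices are $\mu_0,\mu_1,\nu,\alpha'$. For $j\in\{0,1\}$ there are edges $\mu_j\to\mu_{1-j}$ and $\mu_j\to\nu$. An edge $\nu\to p^*$ has cost $128x$. Each of the four vertices has an edge of constant cost $1$ to $\alpha'$.

*Guards.* Write $\#S$ for the number of players in a set $S$ of vertices. The *tests* are the inequalities

$$\#\mathrm{Control}\ge1,\qquad \#(\mathrm{Bags}\cup\mathrm{Transit})\ge r,\qquad \#(\mathrm{Bags}\cup\Delta)\ge r,$$

$$\#\big(\{\hat\delta\}\cup(\mathrm{Control}\setminus\{\delta\})\big)\ge1\quad\text{for each }\delta\in\Delta .$$

The zone contains the following guards.

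| Purpose | Guard | $\mathrm{val}(y)$ |
|---|---|---|
| each test $\#S\ge1$, each $j\in\{0,1\}$ | $(S\cup\{\alpha,\mu_j\},17,-17)$ | $272r+17(y-1)$ |
| each test $\#S\ge r$, each $j\in\{0,1\}$ | $(S\cup\{\alpha,\mu_j\},16,0)$ | $272r+16(y-r)$ |
| order guard | $(\{\alpha\}\cup\{\mathsf L_a\}_a,\,9,\,0)$ | $144r+9y$ |
| final guard | $(\{\nu,\alpha'\},17,0)$ | $272r+17y$ |

The zone is drained. We set the crew size of the exit trap to $16r$.

The *start configuration of size $r$* has $r$ *enforcers* at $w$, $r$ *monitors* at $\mu_0$, and $r+1$ *tokens* at $\iota$. At the exit vertex of each trap it has a *crew*, whose number is the crew size of that trap. A *partial* start configuration of size $r$ is obtained by removing any set of players, possibly empty.

**Proposition 5.** *Let $r\ge1$.*

1. *Suppose that an NE from a partial start configuration of size $r$ gives some enforcer a cost of at least $144r$. Then no enforcer, monitor or token is missing, and $M$ accepts $r$. This remains true in a larger graph with additional players who cannot reach $\mathcal Z\setminus\{\mathsf{tgt}\}$.*
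2. *If $M$ accepts $r$, then some SPE from the start configuration of size $r$ gives every enforcer the cost $144r$.*

Informally, an enforcer pays $144r$ only if all enforcers, monitors and tokens cross the exit trap together. The monitors then have so much left to pay that the tests must hold at every step. The tests force the tokens to move between bags one at a time. The tokens therefore reach $\Omega$ at different times and pay different amounts there. These amounts act as addresses of tape cells, and the order guard keeps the cells in order.

## 5 Subgame-perfect equilibria on a fixed arena

**The arena.** We extend $\mathcal Z$ to an arena $\mathcal A_M$. Its first step distributes the players over the start configuration. It also contains a gadget that rules out SPEs unless an enforcer is willing to intervene.

A *link* to a vertex $v$ with *offset* $\beta$ consists of a new vertex $\ell$, an edge $\mathsf{src}\to\ell$ of cost $144\max(x-\beta,0)$, and a free edge $\ell\to v$. The *level* of a link is its load minus its offset. The *machine links* are:

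- a link to $\mu_0$ with offset $0$, and a link to $\iota$ with offset $1$;
- sixteen *crew links* to the exit vertex of each trap of $\mathcal Z$. They have offset $0$, except that one of them has offset $1$ if the crew size is $16r+1$;
- the *enforcer link* $\mathsf{src}\to s\to w$. Its offset is $0$, and its first edge exceptionally costs $144x+1$.

Let $k$ be the number of machine links plus $2$, so that $k\geq18$. We add a *spare trap*, whose crossing cost is $144(k-2)+1$ for $x\ge2$, and a *spare link* to its waiting vertex. The offset of the spare link is chosen so that all offsets sum to $2k$. It is therefore at least $k+2$.

Finally we add the *gadget* below, in which $i$ ranges over $\mathbb Z/3\mathbb Z$. The notation $a/b$ means cost $a$ for load at most $1$, and cost $b$ otherwise.

| Edges | Cost |
|---|---|
| $\mathsf{src}\to X_i$ | $6/8$ |
| $\mathsf{src}\to Y_i$ | $1/8$ |
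| $\mathsf{src}\to O_1$ | $7$ |
| $Y_i\to Q_{i+1}$ | $3$ |
| $P_i\to H_i$ | $0/6$ |
| $H_i\to F$ | $0/2$ |
| $X_i\to P_i$, $\ Y_i\to P_i$, $\ Q_i\to H_i$ | $0$ |
| $O_1\to O_2\to O_3\to F$, $\ s\to O_2$ | $0$ |
| $F\to\mathsf{tgt}$ | $144x$ |

A *gadget player* is one whose first step leads to some $X_i$, some $Y_i$, or $O_1$. A player who takes $s\to O_2$ *intervenes*. All gadget players and intervening players reach $F$ at time $4$, so they share the last edge.

**Lemma 6.** *Let $\sigma$ be an SPE of $\langle\mathcal A_M,n\rangle$ whose first step has at least seven gadget players. Then some player intervenes, either in the outcome of $\sigma$, or in the continuation of $\sigma$ after one gadget player changes their first edge to another edge of the gadget.*

An intervention costs about $144r$, where $r$ is the level of the links. It is credible only if moving to $w$ instead can be punished as severely, and Proposition 5 ties this to acceptance by $M$. This leads to the main result, which is proved together with Lemma 6 in Appendix B.

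**Theorem 7.** *Let $L\subseteq\mathbb N$ be such that $\{1^m: m\in L\}$ is accepted by a nondeterministic linear bounded automaton. From this automaton one can compute an arena $\mathcal A$ and an integer $k\geq1$ such that:*

1. *if $n<2k$ or $\lfloor n/k\rfloor\in L$, then $\langle\mathcal A,n\rangle$ has an SPE;*
2. *if $n\ge2k^2$ and $\langle\mathcal A,n\rangle$ has an SPE, then $\lfloor n/k\rfloor\in L$.*

**Corollary 8.** *There is a fixed arena $\mathcal A$ for which the following problem is EXPSPACE-complete: given $n$ in binary, decide whether $\langle\mathcal A,n\rangle$ has an SPE. The same holds for the existence of an SPE whose social cost is at most a given bound.*

*Proof.* Membership is Proposition 2. By padding, some EXPSPACE-complete language $B\subseteq\{0,1\}^*$ is decidable in space $O(2^{|u|})$ on input $u$. Let $m(u)$ be the integer with binary expansion $1u$. Theorem 7 applies to $L=\{m(u):u\in B\}$. Whenever $m(u)\geq2k$, we have $u\in B$ if, and only if, $\langle\mathcal A,k\cdot m(u)\rangle$ has an SPE. The finitely many other words are handled by a table. For the constrained problem, use the bound $nK$, which every SPE satisfies. ∎

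**Arbitrarily many players.** We turn to questions about all values of $n$.

**Corollary 9.** *Given an arena $\mathcal A$, deciding whether $\langle\mathcal A,n\rangle$ has an SPE*

- *for every $n$ is $\Pi^0_1$-complete;*
- *for all but finitely many $n$ is $\Sigma^0_2$-complete;*
- *for infinitely many $n$ is $\Pi^0_2$-complete.*

*Proof.* The upper bounds hold because each instance $\langle\mathcal A,n\rangle$ is decidable. For the lower bounds, take a deterministic Turing machine started on the empty tape. Its first $m$ steps can be simulated in space $O(m)$.

First let $L$ be the set of $m$ such that it has not halted after $m$ steps. If it never halts, the arena of Theorem 7 has an SPE for every $n$. If it halts, the arena has no SPE for any large $n$.

Next, deciding whether the machine visits a given state infinitely often is $\Pi^0_2$-complete. Let $L$ be the set of times of these visits. The arena has an SPE for infinitely many $n$ exactly when $L$ is infinite. The arena built from $\mathbb N\setminus L$ has an SPE for all but finitely many $n$ exactly when $L$ is finite. ∎

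An arena is *acyclic* if its only cycle is the loop on $\mathsf{tgt}$.

**Theorem 10.** *For an acyclic arena $\mathcal A$, the set of $n$ such that $\langle\mathcal A,n\rangle$ has an SPE is ultimately periodic, and a finite description of it can be computed.*

*Proof.* The *height* of an image is the greatest number of steps in which one of its players can first arrive at $\mathsf{tgt}$. Every step decreases a positive height. By induction on $h$, we build Presburger formulas for two properties of images $a$ of height at most $h$:

- $\mathrm{Ex}_h(a)$: the configurations with image $a$ have an SPE;
- $W_{h,v}(a,x)$: some such SPE gives a player starting at $v$ a cost of at least $x$.

The case $h=0$ is immediate. For $h>0$, a play is described, up to renaming the players, by the number $m_\pi$ of players who follow each of the finitely many paths $\pi$ to $\mathsf{tgt}$. All loads and images, including those after a deviation, are affine in these numbers. The costs of individual players are sums of piecewise-affine functions of the loads, so they are Presburger-definable.

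By Lemma 1, the play is an SPE outcome if, and only if, two conditions hold. Every successor of $a$ must satisfy $\mathrm{Ex}_{h-1}$. Every deviation from a path with $m_\pi>0$ must be answered by an SPE outcome, which the formulas $W_{h-1,v}$ express. Quantifying existentially over the $m_\pi$ gives $\mathrm{Ex}_h$ and $W_{h,v}$.

The set in the statement is thus Presburger-definable, and Presburger-definable subsets of $\mathbb N$ are effectively ultimately periodic [7]. ∎

## 6 Conclusion and future works

Fixing the network does not make SPEs of dynamic NCGs easier to decide in the worst case, and no algorithm verifies their existence for all population sizes on arbitrary networks. Our construction relies on free waiting and on unbounded cost functions. We do not know whether the problems of Corollary 9 remain undecidable when all costs outside $\mathsf{tgt}$ are positive, or when all cost functions are bounded. The complexity of constrained Nash equilibria on a fixed arena is also left open.

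## References

1. D. Abreu. On the theory of infinitely repeated games with discounting. *Econometrica* 56, 1988.
2. G. Avni, T. A. Henzinger, O. Kupferman. Dynamic resource allocation games. *Theoretical Computer Science* 807, 2020.
3. N. Bertrand, N. Markey, S. Sadhukhan, O. Sankur. Dynamic network congestion games. *FSTTCS 2020*, LIPIcs 182, 40:1–40:16. arXiv:2009.13632.
4. N. Bertrand, N. Markey, S. Sadhukhan, O. Sankur. Semilinear representations for series-parallel atomic congestion games. *FSTTCS 2022*, LIPIcs 250, 32:1–32:20.
5. T. Brihaye, V. Bruyère, A. Goeminne, J.-F. Raskin, M. van den Bogaard. The complexity of subgame perfect equilibria in quantitative reachability games. *CONCUR 2019*. arXiv:1905.00784.
6. T. Brihaye, V. Bruyère, N. Meunier, J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. *CSL 2015*.
7. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16, 1966.
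8. A. Goeminne, N. Markey, O. Sankur. Non-blind strategies in timed network congestion games. *FORMATS 2022*. arXiv:2207.01537.
9. M. Hoefer, V. S. Mirrokni, H. Röglin, S.-H. Teng. Competitive routing over time. *Theoretical Computer Science* 412, 2011.
10. A. Ismaili. The complexity of sequential routing games. arXiv:1808.01080, 2018.
11. R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2, 1973.

## A Proofs of Section 4

When describing a play in a drained graph, we specify only finitely many moves. A player with no further specified move *retires*: they follow free edges to a waiting vertex and loop there, unless they are already at $\mathsf{tgt}$. Once everyone has done so, the players cross one at a time and go on to $\mathsf{tgt}$. Retiring costs nothing.

### Proof of Lemma 3

(1) Let $a$ be the number of other players who cross in the next step. If $i$ crosses with them, $i$ pays $f(a+1)$. If $i$ loops once and then crosses, those $a$ players are at $q$, so at most $h-a$ others can cross with $i$. One of $a$ and $h-a$ is at most $\lfloor h/2\rfloor$.

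(2) Apply Lemma 1 to the plays in which everyone retires at once.

(3) Consider the following play, for every configuration and player satisfying the assumption. Player $i$ crosses with $a$ others, while $a$ further players move to $p$ or stay there. Everyone then retires.

The only deviation to answer is that one of the $a+1$ crossing players loops instead. That player is then at $p$ with at least $a$ others, and $a$ more players are at $q$. The assumption holds again for the deviating player, so a play of the same kind answers the deviation. Lemma 1 applies. ∎

### Proof of Lemma 4

Let $N=16r+y$ and $a_e=\lfloor(N+e)/2\rfloor$. Then

$$f_e(a_e+1)=C(2a_e+1-e)+d=\begin{cases}\mathrm{val}(y)&\text{if $N+e$ is odd,}\\ \mathrm{val}(y)+C&\text{otherwise.}\end{cases}$$

For (1), let Player $i$ move at time $t$ to the vertex $p_e$ for which $N+e$ is odd. At most $N+e$ other players then have an edge to $p_e$, and Lemma 3(1) applies. For (2), apply Lemma 3(3) with $a=a_e$, noting that $1\le a_e\le16r$. ∎

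### Proof of Proposition 5(1)

Let $\rho$ be the outcome of the NE.

**Everyone leaves together.** A player at an exit vertex has remaining cost $0$, because of the free edge to $\mathsf{tgt}$. Hence the crews pay nothing. For the same reason, the given enforcer pays only at their first crossing of the exit trap, say from time $T$ to time $T+1$.

This crossing has load at least $3r+1$ and involves no crew member. So all $r$ enforcers, $r$ monitors and $r+1$ tokens are present and take part in it. Call them *active*. Up to time $T$, no active player visits $q^*$, since their remaining costs are positive. None visits $\alpha$, $\alpha'$ or a trap of a guard, since $p^*$ is unreachable from there.

Suppose that an active player were at $p^*$ at time $T-1$. Only crew members cross at that time. They pay nothing, so at most one of them crosses. The active player could therefore leave at cost at most $48<144r$, a contradiction. Thus every active player first reaches $p^*$ at time $T$.

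**The tests hold.** Every monitor is at $\mu_{t\bmod2}$ at each time $t\le T-2$, and at $\nu$ at time $T-1$. At these times its remaining cost is $128r+144r=272r$.

Fix $t\le T-2$ and a test with set $S$. Consider the guard of this test that contains $\mu_{t\bmod2}$. At time $t+1$, no player is at $\mu_{t\bmod2}$ or at $\alpha$, and the traps of the guard contain only their own crews. Lemma 4(1) gives $272r\le\mathrm{val}(\#S)$, where $\#S$ is counted at time $t+1$. This inequality is the test. All tests therefore hold at times $1,\dots,T-1$.

By the first two tests, exactly one token is on a control vertex, and the other $r$ are on bags or transit vertices. No edge joins these two groups of vertices, so the roles never change. We speak of the *control token* and the *data tokens*.

When the control token is not on an instruction, the third test puts all data tokens in bags. When it is on $\delta$, the third test and the test for $\delta$ put one data token on $\hat\delta$ and the others in bags.

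At time $1$, the control token is at $\theta_0$ and the data tokens are in $\mathsf R_\square$. At time $T-1$, they are at $\theta_f$ and in $\Omega$, respectively. So $T=3\ell+2$ for some $\ell$, and the control token visits instructions $\delta_1,\dots,\delta_\ell$ at times $3,6,\dots,3\ell$. These instructions lead from state $\theta_0$ to state $\theta_f$. Each moves exactly one data token between the corresponding bags, and no other token changes bag.

**The cells stay in order.** Give *rank* $j$ to the $j$-th last data token to enter $\Omega$. Entries are at least three steps apart, and all data tokens stay in $\Omega$ until time $T-1$. So the token of rank $j$ pays at least $9(j-1)$ on the loop of $\Omega$.

Fix $b<\ell$, and suppose that $h$ tokens are in left bags $\mathsf L_a$ at time $3b+1$. The same tokens are in left bags at time $3b+2$. If one of them has rank $j$, then Lemma 4(1), applied to the order guard, gives

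$$144r+9(j-1)\le144r+9(h-1).$$

Hence the tokens in left bags are exactly those of ranks $1,\dots,h$. This also holds for $b=\ell$, where $h=0$.

Let $u_b$ list the letters of the tokens in left bags at time $3b+1$, in increasing order of rank. Define $v_b$ likewise for the right bags. By the previous paragraph, a right instruction moves the token of rank $h+1$, which carries the first letter of $v_b$. A left or erase instruction moves the token of rank $h$, which carries the last letter of $u_b$. After a left instruction, this token has the lowest rank in the right bags.

So $\delta_{b+1}$ transforms $(u_b,v_b)$ into $(u_{b+1},v_{b+1})$. Since $(u_0,v_0)=(\varepsilon,\square^r)$ and $(u_\ell,v_\ell)=(\varepsilon,\varepsilon)$, the machine accepts $r$. Players outside $\mathcal Z$ played no role in the argument. ∎

### Proof of Proposition 5(2)

Every configuration of $\mathcal Z$ has an SPE by Lemma 3(2). By Lemma 1, we only have to answer deviations.

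Call a configuration *ready* if each trap has a full crew at its waiting vertex. Suppose that a player outside the crews deviates into a trap, and that the resulting configuration is ready. Then SPE outcomes provide the following answers.

- **(E)** If the player enters $p^*$, they can be charged $384r$, by Lemma 3(3) with $a=8r$.
- **(G)** If the player enters a trap of a guard, and at least $y$ others are then in its set $U$, with $y\le16r$, they can be charged at least $\mathrm{val}(y)$, by Lemma 4(2).

Even for $y=0$, the value is at least $255r$ for the guard of a test, and $272r$ for the final guard. We first construct two further kinds of SPE outcomes.

**Punishing a player at $w$.** Let $b=3r+1$. Suppose that Player $i$ is at $w$ and that the exit trap holds at least $4b$ players, at least $3b$ of them at $p^*$. Choose disjoint groups $B_1$ and $B_2$ at $p^*$, of sizes $b$ and $b-1$.

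In the first step, $B_1$ crosses, while $i$ and all other players of the trap move to $p^*$ or stay there. In the second step, $B_2\cup\{i\}$ crosses. Each of these crossing players pays $48(b-1)=144r$. There are three kinds of deviation.

- A member of $B_2$ crosses in the first step. They pay $48b\geq144r$.
- A player loops at $p^*$ instead of crossing. At least $2b$ others are then at $p^*$, and Lemma 3(3) with $a=b-1$ charges $144r$.
- Player $i$ stays at $w$. Exactly $b$ players are then at $q^*$, so the assumption holds again, and a play of the same kind is an answer.

These plays are therefore SPE outcomes.

**Alarms.** An *alarm configuration* is a ready configuration with $h\le r+1$ players in the tape area, where $h=r+1$ if $\mu_0$ or $\mu_1$ is occupied. In its *alarm play*, the players of the tape area take the edge to $\alpha$ during $144r+9(h-1)$ steps. Those of the monitor area take the edge to $\alpha'$ during $272r$ steps. Their costs are $144r+9(h-1)\le153r$ and $272r$, respectively. Consider a deviation.

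- A deviation inside an area is possible only in the first step. It leads to an alarm configuration with the same $h$, whose alarm play is an answer.
- A deviation to $p^*$ is answered by (E).
- A player of the tape area who enters the order guard leaves $h-1$ others at $\alpha$. By (G), they can be charged $144r+9(h-1)$. In the guard of a test they can be charged $255r$.
- A player at $\mu_j$ who enters the guard of a test does so in the first step, after which $r+1$ players are at $\alpha$. By (G), they can be charged $272r$. The same amount is available for a player who enters the final guard.

Alarm plays are therefore SPE outcomes.

**The simulation.** Fix an accepting run with $\ell$ instructions, and let $T=3\ell+2$. The crews retire at once, so they are at their waiting vertices from time $1$ to time $T+1$.

One token follows the run through the control vertices and is at $\theta_f$ at time $T-1$. The other tokens represent the cells $1,\dots,r$. They move to $\mathsf R_\square$ and loop in their bags, except that the token of the cell affected by an instruction $\delta$ passes through $\hat\delta$ while the control token is on $\delta$.

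The monitors alternate between $\mu_0$ and $\mu_1$, and reach $\nu$ at time $T-1$. The enforcers stay at $w$ until then. All enforcers, monitors and tokens reach $p^*$ at time $T$ and cross together.

The tests hold at times $1,\dots,T-1$. The enforcers and the control token pay $144r$, and the monitors pay $272r$. The last $r$ instructions erase the cells $r,\dots,1$ in this order, so the token of cell $j$ pays $144r+9(j-1)$.

A player who refuses to cross at time $T$ is answered by Lemma 3(3) with $a=3r$. Every earlier deviation by an enforcer, monitor or token leads to a ready configuration at some time $t+1\le T$. The cases are as follows.

- A player enters $p^*$ early. Use (E).
- An enforcer stays at $w$ when $t+1=T$. Since $16r\ge4(3r+1)$, the punishment at $w$ applies.
- A token or monitor moves to an unprescribed vertex of its area. This gives an alarm configuration. If $t+1<T$, then $h=r+1$, and the alarm charges $153r$ to a token and $272r$ to a monitor. If $t+1=T$, then $\mu_0$ and $\mu_1$ are empty. The alarm then charges $144r$ to a deviating token and $272r$ to a deviating monitor, which are their remaining costs.
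- A monitor enters a guard. All tests hold at time $t+1$ if the monitor comes from $\mu_0$ or $\mu_1$, and otherwise the guard is the final one. In both cases (G) charges at least $272r$.
- A token enters the guard of a test. Then (G) charges at least $255r$.
- The token of cell $j$ enters the order guard. It was in a left bag at time $t$, so the tokens of cells $1,\dots,j-1$ are in left bags at time $t+1$. Then (G) charges at least $144r+9(j-1)$.

All deviations are answered, so the simulation is an SPE outcome. ∎

## B Proofs of Section 5

### Proof of Lemma 6

Suppose that nobody intervenes in any of these continuations. Then $F\to\mathsf{tgt}$ has the same load in all of them. This load is also unaffected when a player at some $Y_i$ changes their second edge, since interventions are decided in that same step. We therefore leave this edge out of all costs.

The route through $O_1$ costs $7$. So each $X_i$ and each $Y_i$ receives at most one player, and some player uses $O_1$. If $Y_i$ were empty, that player could go through $Y_i$ and $Q_{i+1}$ at cost at most $1+3+2<7$. Hence each $Y_i$ receives exactly one player.

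Consider any of the first steps in question that puts one player on each $Y_i$ and at most one on each $X_i$. If $X_i$ is occupied, the player at $Y_i$ still has to pay at least $6$ through $P_i$, and at most $5$ through $Q_{i+1}$. If $X_i$ is empty, these amounts are at most $2$ and at least $3$. By subgame perfection, this player moves to $Q_{i+1}$ exactly when $X_i$ is occupied. Consequently, a player who uses $X_i$ pays $8$ if $X_{i-1}$ is occupied, and $6$ otherwise.

As $3$ is odd, there is an $i$ such that $X_{i-1}$ and $X_i$ are both occupied or both empty in the first step of $\sigma$. In the first case, the player using $X_i$ gains by switching to $O_1$. In the second, a player using $O_1$ gains by switching to $X_i$. Both contradict the equilibrium condition. ∎

### Proof of Theorem 7

We first construct a machine $M$ that accepts exactly those $r\ge1$ with $r+1\in L$. It sweeps to the right, marks the first cell, and guesses and marks the last cell. Between the marks, using a larger alphabet, it simulates the automaton on an input one letter longer than the marked segment. If the automaton accepts, $M$ moves past the second mark and erases the segment. The tape ends up empty only if the guess was right. We take $\mathcal A=\mathcal A_M$, with $k$ as in Section 5.

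**Proof of item 1.** From time $2$ on, each player is in $\mathcal Z$, in the spare trap, or in the gadget with no choice left. These parts share only the loop on $\mathsf{tgt}$, so SPEs of the parts, played side by side, form an SPE. By Lemma 3(2), every configuration reachable in at least two steps has an SPE.

Every configuration reachable in one step has an SPE as well. The players at $s$ move to $w$, and we use the zero-cost SPEs in $\mathcal Z$ and in the spare trap. The players at the vertices $Y_i$ each choose between two routes, while all other routes in the gadget are fixed. This is a finite congestion game, so it has a pure NE [11], which they play. By Lemma 1, this *default* continuation is an SPE outcome.

It remains to give a first step all of whose deviations are answered. If $n<2k$, distribute the players over the links without exceeding any offset, and continue by default. Everyone pays $0$.

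Now let $n\geq 2k$ and $\lfloor n/k\rfloor\in L$. Put $r=\lfloor n/k\rfloor-1$, so that $M$ accepts $r$. In the first step, give every machine link level $r$ and send $r-1$ players to $O_1$. The remaining players take the spare link, whose level is

$$z=n-2k-(k-2)r-(r-1)\in[\,r-k+1,\;r\,].$$

Its load is at least $(k+2)+(r-k+1)\geq4$. With the default continuation, everyone pays at most $144r+1$, and the gadget players pay $144(r-1)+7<144r$. There are four kinds of deviation in the first step.

- A player moves to a machine link, and pays at least $144(r+1)$.
- A player from a link enters the gadget, and pays at least $1+144r$.
- A player moves to the spare link. Modify the default continuation by using Lemma 3(3), with $a=1$, in the spare trap. The players of that link have no choice at time $1$, so this is still an SPE outcome. The deviating player pays at least $144(z+1)+144(k-2)+1\ge144r+1$.
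- A gadget player takes another edge of the gadget. Modify the default continuation by letting one player at $s$ intervene. The last edge then has load $r$, so the deviating player pays at least $144r$.

In the last case, the intervening player has remaining cost $144r$ at time $1$. If they move to $w$ instead, $\mathcal Z$ is in the start configuration of size $r$, and Proposition 5(2) provides an answer. So this continuation is an SPE outcome too. Lemma 1 now gives an SPE of $\langle\mathcal A,n\rangle$.

**Proof of item 2.** Let $\sigma$ be an SPE, with $n\ge2k^2$. In its first step, let $g$ be the number of gadget players and $z$ the level of the spare link. Let $r$ be the least natural number that bounds the levels of all machine links.

A gadget player or a player of the spare link can switch to a crew link and pay at most $144(r+1)$ in total. Hence $g\le r+1$ and $z\le r+1$, and $n\le kr+2k+2$. It follows that $r\ge k\geq18$. In particular, some machine link has level exactly $r$.

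*Claim.* Let $r'\ge r$. Consider the first step of $\sigma$, possibly modified by one player choosing an edge of the gadget. Suppose that in the continuation of $\sigma$ some player intervenes and $F\to\mathsf{tgt}$ has load at least $r'$. Then $r'=r$, the machine accepts $r$, and the links to $w$, $\mu_0$ and $\iota$ have level $r$ in that first step.

Indeed, the intervening player has remaining cost at least $144r'$ at time $1$. By Lemma 1, their deviation to $w$ is answered by an SPE outcome in which they pay at least $144r'$. All machine links have level at most $r\leq r'$, so this deviation puts $\mathcal Z$ in a partial start configuration of size $r'$. By Proposition 5(1), the three links have level $r'$ and $M$ accepts $r'$. This forces $r'=r$ and proves the claim.

*The gadget has $r-1$ players.* Suppose that $g\le r-2$. Choose a player on a machine link of level $r$, taking the enforcer link if its level is $r$. This player pays at least $144r$, and must not gain by switching to $O_1$. After that switch, the last edge must therefore have load at least $r>g+1$, so someone intervenes. By the claim, the enforcer link has level $r$ after the switch. This contradicts the choice of the player.

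Thus $g\ge r-1\ge7$, and Lemma 6 gives a continuation with an intervention. The last edge has load at least $g+1$ there. Apply the claim with $r'=g+1$. We obtain that $g=r-1$, that $M$ accepts $r$, and that the links to $w$, $\mu_0$ and $\iota$ have level $r$.

*All crew links have level $r$.* A player of the enforcer link pays at least $144r+1$. By switching to a crew link of lower level, they would pay at most $144r$.

*The spare link satisfies $r-k+1\le z\le r$.* By switching to the spare link and crossing at once, a player of the enforcer link pays at most $144\max(z+1,0)+144(k-2)+1$. This is at least $144r+1$, and $r\ge k$, so $z\ge r-k+1$.

If $z\geq r+1$, a player of the spare link pays at least $144(r+1)$. After their switch to $O_1$, the last edge must have load at least $r+1>g+1$, so someone intervenes. This contradicts the claim with $r'=r+1$.

Adding up the players gives

$$n=2k+(k-2)r+(r-1)+z\in[\,k(r+1),\;k(r+1)+k-1\,].$$

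Hence $\lfloor n/k\rfloor=r+1$, which belongs to $L$ because $M$ accepts $r$. ∎
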